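# Maximum Entropy Models as Rapidly Trainable Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (2002) expressed maximum entropy (maxent) models as HMMs with tied transitions, so that forward-backward training fits them in the limit. His theorem gives no rate, and we show that his network can need exponentially many iterations in $f^\#$, the number of active features. We give a new exact reduction, of polynomial size, on which unmodified forward-backward training comes within $O(f^\#\|\theta\|^2/t)$ of the log-likelihood of weights $\theta$ after $t$ iterations. No reduction can improve the factor $f^\#$, whatever its size, tying or schedule of topologies. For a fixed label set, we also reduce Conditional Random Fields to polynomial-size HMMs that train in polynomially many iterations.

## 1 Introduction

A conditional maxent model chooses among $m$ outputs $x$, given a history $h$, according to

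$$P_\theta(x|h)=\frac{w_x}{Z},\qquad w_x=e^{\theta\cdot f(x,h)},\qquad Z=\sum_y w_y. \tag{1}$$

We let the features $f_1,\dots,f_g$ take integer values of either sign, and write

$$F=\max_{x,h}\sum_i f_i(x,h)^2\ \ge 1.$$

For indicator features, $F$ is the number $f^\#$ that limits the step size of Generalized Iterative Scaling (Darroch and Ratcliff, 1972).

Let the integer $d_i\ge1$ bound the number of outputs on which $f_i$ is non-zero for any one history, and put $\|\theta\|^2=\sum_i d_i\theta_i^2$. In the usual case each feature pairs one output with a property of the history. Then $d_i=1$ and the norm is Euclidean. Training maximizes the average log-likelihood $L(\theta)$ of the examples, which is concave.

Goodman (2002) built, for each history, an HMM with output distribution (1). It picks an output, tries to cross a chain of non-emitting arcs carrying that output's weights, and starts again if it fails. His main result, Theorem 2, says that for indicator features forward-backward training of these networks converges to the maxent model. He noticed that arcs early in a chain learn slowly, and argued informally that rotating the arcs between iterations would leave a slowdown of $f^\#$. For Conditional Random Fields (CRFs) he saw no such remedy, and judged forward-backward training probably impractical. We know of no later analysis of the speed of this reduction.

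In Section 2, we construct a network that never changes during training and satisfies

$$L(\theta)-L(\theta^t)=O\big(F\|\theta\|^2/t\big),$$

where $\theta^t$ is the model after $t$ iterations and the constant is absolute. In Section 3, we extend the construction to rational features and to CRFs. In Section 4, we show that the original network can be exponentially slow, and that every reduction must pay the factor $F$. We close by discussing related work and the limits of these results.

## 2 Reduction to HMMs

We describe HMMs as programs with finitely many registers, a state being a setting of the registers. There is one trainable parameter $p_i\in(0,1)$ per feature. To *flip coin $i$* is to enter a state with two non-emitting arcs, whose probabilities are tied to $p_i$ and $1-p_i$. All other arcs have fixed rational probabilities. As in Goodman's reduction, the networks for the training histories are joined in series. A forward-backward iteration replaces $p_i$ by the posterior expected number of heads of coin $i$, divided by its posterior expected number of flips.

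For an integer $K\ge5$, the coins encode the weights by

$$\theta_i=K\log\frac{p_i}{1-p_i}. \tag{2}$$

This is a bijection from $(0,1)^g$ to $\mathbb R^g$, so we also write $L(p)$. Training starts with every $p_i=1/2$. Call $p$ *central* if every $p_i$ lies in $[2/5,3/5]$.

Failed attempts add to the expected counts while saying nothing about the output, and this is what slows training. Our network will therefore estimate $Z$ before it tries to emit, so that it succeeds with constant probability. The difficulty is to keep the errors of this estimate out of the output distribution.

We first show why frequent success is enough. Consider a network made of *stages*. A stage repeats an acyclic subnetwork, called an *attempt*. An attempt either fails and returns to the start of the stage, or, with some probability $\sigma>0$, emits one symbol, which determines the next stage. The network is *$M$-balanced* if every path through an attempt flips each coin $i$ exactly $Md_i$ times, ignoring the result at least once. Let $\tau(p)$ be the sum of $1/\sigma$ over the stages visited by an example's observed output, averaged over the examples.

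**Lemma 1** *Suppose the networks are $M$-balanced and have output distribution (1) for every $p$.*

*(a) If $\tau(p)\le\bar\tau$ for all central $p$, then for all $\|\theta\|\le K/5$ and $t\ge1$,*

$$L(\theta)-L(\theta^t)\le\frac{\bar\tau M\|\theta\|^2}{8K^2t}.$$

*(b) If $L$ has a maximizer, of any norm, then $\max L-L(\theta^t)=O(1/t)$, with a constant depending on the data and the networks.*

*Proof* The number of attempts in a stage is geometric and independent of the symbol emitted. So the posterior expected number of flips of coin $i$, per example, is $\tau Md_i$, where $\tau=\tau(p)$. Let $p'$ be the next iterate. The ignored flips keep it in $(0,1)^g$. Up to a constant, the EM auxiliary function is

$$Q(q)=\tau M\sum_i d_i\big[p_i'\log q_i+(1-p_i')\log(1-q_i)\big].$$

As always in EM, $L(q)-L(p)\ge Q(q)-Q(p)$, and the two sides have the same gradient at $q=p$ (Dempster, Laird, and Rubin, 1977).

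Let $D(p\|q)=\sum_i d_i\,\mathrm{KL}(p_i\|q_i)$, using the divergence between two coins. Taking $q=p'$ gives

$$L(p')-L(p)\ge\tau M\,D(p'\|p).$$

Since $L$ is concave in the log-odds, every $v\in(0,1)^g$ satisfies

$$\begin{aligned}L(v)-L(p)&\le\tau M\sum_i d_i(p_i'-p_i)(\operatorname{logit}v_i-\operatorname{logit}p_i)\\&=\tau M\big[D(p\|v)-D(p'\|v)+D(p'\|p)\big].\end{aligned}$$

Subtracting,

$$L(v)-L(p')\le\tau(p)M\big[D(p\|v)-D(p'\|v)\big]. \tag{3}$$

For (a), let $v$ encode $\theta$. We may assume $L(p^t)<L(v)$. The likelihood never decreases, so the left side of (3) is positive in each of the first $t$ iterations. Hence, for $r\le t$,

$$D(p^r\|v)\le D(p^0\|v)=\sum_i d_i\log\cosh\frac{\theta_i}{2K}\le\frac{\|\theta\|^2}{8K^2}\le\frac1{200}.$$

Pinsker's inequality gives $|p_i^r-v_i|\le1/20$. Also $|v_i-1/2|\le|\theta_i|/(4K)\le1/20$. All these iterates are therefore central. Replace $\tau$ by $\bar\tau$ in (3), sum over the $t$ iterations, and use monotonicity once more.

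For (b), it suffices to show that $\theta^t$ is bounded. Then $\tau$, being continuous, is bounded along the iterates, and we can sum (3) with $v$ a maximizer.

Let $\mathcal N$ be the space of vectors $\nu$ such that, for each training history, $\nu\cdot f(x,h)$ does not depend on $x$. The function $L$ is constant along $\mathcal N$. On the orthogonal complement it is strictly concave and has a maximizer, so its superlevel sets there are bounded. Thus, if $\theta^t$ is unbounded, some subsequence has $\|\theta^t\|\to\infty$ and $\theta^t/\|\theta^t\|\to\nu\in\mathcal N\setminus\{0\}$. Along it,

$$\sum_i d_i\nu_i(p_i^t-1/2)\ \longrightarrow\ \tfrac12\sum_i d_i|\nu_i|>0.$$

But the vector with entries $d_i(p_i'-p_i)$ is a multiple of $\nabla_\theta L$, which is orthogonal to $\nu$. The sum on the left is therefore always zero, a contradiction. ◇

Next we need a way to measure a weight $w$. We produce an estimate $W$ together with its size-biased version $W^+$. Identity (4) below will let us truncate $W$ at the cost of a factor that can be reproduced from $W^+$.

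**Lemma 2** *Let $1/\delta$ be a positive integer and $N=20K^2F/\delta$. Let $f\in\mathbb Z^g$ have $\sum_i f_i^2\le F$, and put $w=e^{\theta\cdot f}$. There is an acyclic network, of size polynomial in $K,F,1/\delta$, that flips each coin with $f_i\ne0$ exactly $N$ times and returns $W\in[0,\infty)$ and $W^+\in(0,\infty]$ with $W\le W^+$. Their positive finite values lie in $[e^{-2KF},e^{2KF}]$. For every $p$ and every function $G$ with $G(\infty)=0$,*

$$E[W\,G(W)]=w\,E[G(W^+)], \tag{4}$$

$$E[W^+;\,W^+<\infty]\le e^\delta w. \tag{5}$$

*If $p$ is central, then also*

$$\Pr(W^+=\infty)\le\delta e^{-K},\qquad E(W-w)^2\le4\delta w^2. \tag{6}$$

*Proof* Fix one of the at most $F$ features with $f_i\neq0$, and let $a=K|f_i|\le N/20$. Flip coin $i$ $N$ times. Let $Y$ count heads if $f_i>0$ and tails otherwise. For $a\le y\le N$ define

$$z(y)=\binom N{y-a}\Big/\binom Ny=\exp\sum_{j=0}^{a-1}\operatorname{logit}\frac{y-j}{N+1}.$$

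The binomial formula and (2) give

$$z(y)\Pr(Y=y)=e^{\theta_if_i}\Pr(Y=y-a). \tag{7}$$

Let $I$ be the set of integers in $[N/4,3N/4]$. For $y\in I$, the arguments of logit in $z(y)$ and $z(y+a)$ lie in $[1/5,4/5]$, where its derivative is between 0 and 7. So

$$z(y)\le z(y+a)\le e^{7a^2/N}z(y),\qquad|\log z(y+a)|\le a\log4. \tag{8}$$

Let $\bar z(y)$ be $z(y)$ rounded up to an integer power of $1+\delta/(2F)$. Define two factors:

- If $Y-a\in I$, set $W_i=\bar z(Y)$ with probability $z(Y)/\bar z(Y)$. In all other cases set $W_i=0$.
- If $Y\in I$, set $W_i^+=\bar z(Y+a)$. Otherwise set $W_i^+=\infty$.

Return $W=\prod_iW_i$ and $W^+=\prod_iW_i^+$. The inequality $W\le W^+$ and the stated range follow from (8). Each running product takes $O(KF^2/\delta)$ values. Besides these two products, the network stores only the current feature and two counters, so its size is polynomial.

By (7), $c\Pr(W_i=c)=e^{\theta_if_i}\Pr(W_i^+=c)$ for every $c\in(0,\infty)$. Multiplying over the independent features gives (4). By (8) and then (7),

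$$E[W_i^+;\,W_i^+<\infty]\le e^{\delta/(2F)+7a^2/N}\,e^{\theta_if_i}.$$

Multiplying these bounds gives (5), because $7K^2F/N\le\delta/2$.

For central $p$, Hoeffding's inequality gives

$$\Pr(W^+=\infty)\le2Fe^{-2(0.15)^2N}\le2Fe^{-4KF/\delta}\le2Fe^{-2F}e^{-1/\delta}e^{-K}\le\delta e^{-K}.$$

Finally, (4) and (5) give $EW=w\Pr(W^+<\infty)\ge(1-\delta)w$ and $EW^2\le e^\delta w^2$. Hence $E(W-w)^2\le(e^\delta-1+2\delta)w^2\le4\delta w^2$. ◇

We call one run of this network a *draw*. We can now assemble the reduction.

**Theorem 1** *Given a maxent model and $R\ge1$, let $K=\lceil5R+\log m\rceil$. For each history we can construct an HMM, of size polynomial in $m,g,F,R$, with the following properties.*

*(a) For every $\theta\in\mathbb R^g$, encoded by (2), its output distribution is exactly (1).*

*(b) For every training set, every $\theta$ with $\|\theta\|\le R$, and every $t\ge1$, forward-backward training satisfies*

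$$L(\theta)-L(\theta^t)\le\frac{C\,F\,\|\theta\|^2}{t},\qquad C=17280. \tag{9}$$

*(c) If $L$ has a maximizer $\theta^*$, even one of norm greater than $R$, then $P_{\theta^t}(\cdot|h)\to P_{\theta^*}(\cdot|h)$ for every training history.*

*Proof* Take $\delta=1/32$, so that $N=640K^2F$. The network has one stage, whose attempt has three steps. Write $u_+=\max(u,0)$.

1. *Survey.* Make a draw for each weight $w_x$ and add up the values $W$. Round each non-zero partial sum up to an integer power of $1+1/(2m)$. Let $c$ be eight times the result. Fail if $c=0$.
2. *Vote.* Make a new draw for each $w_x$. Output $x$ votes *yes* with probability $(W/c)(1-W/c)_+$ and *no* with probability $(1-W^+/c)_+$. Otherwise it abstains.
3. *Emit.* If one output votes yes and all the others vote no, emit that output. Otherwise fail.

Step 2 is well defined. Since $W\le W^+$, its two probabilities sum to at most $(1+W/c)(1-W/c)_+\le1$.

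An attempt that has failed still makes its remaining draws. The number of flips of coin $i$ then depends only on $h$, and is at most $2Nd_i$. We prefix a chain of ignored flips to bring it to $3Nd_i$, so we have balance with $M=3N$.

Outside a draw, the registers hold the current output, the rounded sum, the output that has voted yes if there is one, and a failure flag. The sum takes $O(m(KF+\log m))$ values, so the size is polynomial.

For (a), condition on $c>0$ and let $\phi_x$ be the probability that $x$ votes no. By (4) with $G(u)=(1-u/c)_+$, it votes yes with probability $(w_x/c)\phi_x$. The votes are independent, so

$$\Pr(\text{emit }x\mid c)=w_x\cdot\frac1c\prod_y\phi_y. \tag{10}$$

The factor multiplying $w_x$ is the same for all $x$, and remains so after averaging over $c$. Repeating until success therefore gives (1), provided success is possible. We show next that it is possible for central $p$. This suffices, because the set of paths of positive probability does not depend on $p$.

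For (b), let $p$ be central and let $S$ be the unrounded sum in step 1. By (6) and Minkowski's inequality, $E(S-Z)^2\le4\delta Z^2$. Thus $|S-Z|\le Z/2$ with probability at least $1-16\delta=1/2$. Rounding at most doubles the sum, so in that event $4Z\le c\le24Z$. For such $c$, (5) and (6) give

$$\prod_y\phi_y\ge1-\sum_y(1-\phi_y)\ge1-m\delta e^{-K}-\frac{e^\delta Z}{c}\ge\frac23.$$

Summing (10) over $x$ gives $\sigma\ge\frac12\cdot\frac1{24}\cdot\frac23=\frac1{72}$. Lemma 1(a), with $\bar\tau=72$ and $M=1920K^2F$, now gives (9).

For (c), the expected and observed feature counts agree at $\theta^*$. Consequently $L(\theta^*)-L(\theta^t)$ is the average of $\mathrm{KL}(P_{\theta^*}(\cdot|h)\,\|\,P_{\theta^t}(\cdot|h))$ over the training histories. It tends to zero by Lemma 1(b). ◇

The theorem can be used with no knowledge of the weights. For a budget of $T$ iterations, take $R=\max(1,\sqrt{T\log m})$. Then (9) holds for *every* $\theta$ and all $t\le T$, even if $L$ has no maximizer. Indeed, its left side never exceeds $-L(0)=\log m$, and its right side exceeds $\log m$ when $\|\theta\|>R$.

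An iteration needs no matrix inversion. Attempts are acyclic and restarts contribute a geometric series, so the number of arithmetic operations is linear in the number of arcs.

## 3 Extensions

Rational features need no new construction. Multiply them by a common denominator and divide the weights by the same number. This preserves $F\|\theta\|^2$, so (9) holds as before, with a size that is now also polynomial in the denominator.

Finite HMMs cannot handle all real features exactly. Suppose that two histories have log-odds $\theta$ and $\sqrt2\,\theta$. Along any line in the parameter space of a finite HMM, the two odds $o_1,o_2$ are rational functions, and exactness requires $o_2'/o_2=\sqrt2\,o_1'/o_1$. Logarithmic derivatives of rational functions have integer residues, so $o_1$ would have to be constant.

We turn to CRFs (Lafferty, McCallum, and Pereira, 2001). There are $s\ge2$ labels, a fixed initial label $y_0$, and

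$$P_\theta(y_1,\dots,y_n|h)\propto\prod_{l=1}^n w_l(y_{l-1},y_l),\qquad w_l(a,b)=e^{\theta\cdot f(l,a,b,h)}.$$

Call $(l,a,b)$ an *edge*. Here $F$ bounds $\sum_if_i^2$ on a single edge, and $d_i\le ns^2$ bounds the number of edges on which $f_i\neq0$ for one history.

With $s^n$ outputs, Theorem 1 would give an exponentially large network. We instead emit one label at a time. To choose it, we walk to the end of the sequence, guided by estimates of the backward sums

$$\beta_n(a)=1,\qquad\beta_{l-1}(a)=\sum_bw_l(a,b)\beta_l(b).$$

The estimates cancel along the walk, so their errors affect only its chance of success.

**Theorem 2** *Given a CRF and $R\ge1$, let $K=\lceil5R\rceil$. For each history we can construct an HMM with $g\,(nsFR)^{O(s)}$ states that emits label sequences with exactly the CRF distribution, for every $\theta$. For every training set, every $\|\theta\|\le R$ and every $t\ge1$, forward-backward training satisfies*

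$$L(\theta)-L(\theta^t)=O\big(n^8s^2F\|\theta\|^2/t\big),$$

*with an absolute constant. The conclusion of Theorem 1(c) also holds.*

*Proof* Put $\eta=1/(14n^2)$ and $\gamma=1+\eta$, and use draws with $\delta=\eta^2/(250n^2s^2)$. To compute an estimate $B_l$ of $\beta_l$, run the backward recursion from $n$ down to $l$. Replace each weight by the $W$ of a new draw, failing if it is zero, and round each sum up to an integer power of $\gamma$. In particular, $B_n\equiv1$.

There is a stage for each position $j$ and previous label $y_{j-1}$. Its attempt first computes $B_{j-1}$. Then, for $l=j,\dots,n$, it computes $B_l$ from scratch while keeping $B_{l-1}$, and does the following for each label $a$ in turn.

1. For each $b$, let $\hat w_l(a,b)$ be the $W$ of a new draw, and set
$$q_l(a,b)=\gamma^{-5n}\,\hat w_l(a,b)\,B_l(b)/B_{l-1}(a).$$
Fail if some $\hat w_l(a,b)=0$, or if $\sum_bq_l(a,b)>1$.
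2. If $a=y_{l-1}$, set $y_l=b$ with probability $q_l(a,b)$, and fail with the remaining probability.
3. For each $b$, make another draw and let $c=\gamma^2\hat w_l(a,b)$. If $(a,b)$ is the pair chosen in step 2, continue with probability $(W/c)\mathbf 1[W\le c]$. For any other pair, continue if $W^+\le c$. Otherwise fail.

An attempt that reaches the end emits $y_j$ and discards the later labels.

*Size and balance.* As before, failed attempts finish their draws. An attempt makes at most $n+2\le3n$ draws per edge, so a prefix of ignored flips gives balance with $M=4nN$. The registers hold a constant number of backward vectors, one row of estimates, the labels $y_j,y_{l-1},y_l$, a constant number of counters and flags, and the state of one draw. That is $O(s)$ registers. Each has polynomially many values, since $|\log B_l(a)|\le n(2KF+\log s+1)$. This gives the stated size.

*Exactness.* The draws that determine the $B_l$ and $\hat w_l$ do not depend on the walk, so condition on all of them. If they force failure, nothing is emitted. Otherwise let $\Phi_l$ be the product of $\Pr(W^+\le c)$ over the $s^2$ tests in step 3 at position $l$. By (4) with $G(u)=\mathbf 1[u\le c]$, the probability of moving from $a$ to $b$ and passing all those tests is

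$$\gamma^{-5n-2}\,\Phi_l\;w_l(a,b)\,\frac{B_l(b)}{B_{l-1}(a)}.$$

Along a walk the ratios telescope to $1/B_{j-1}(y_{j-1})$. The probability of completing $y_j,\dots,y_n$ is thus $\prod_{l\ge j}w_l(y_{l-1},y_l)$ times a factor independent of these labels. Average over the estimates and sum over the later labels. The attempt emits $y_j$ with probability proportional to $w_j(y_{j-1},y_j)\beta_j(y_j)$, which is the CRF's distribution for $y_j$ given the earlier labels.

*Success probability.* Let $p$ be central. Call a draw *good* if both $W$ and $W^+$ are within $\eta w/2$ of $w$, and hence within a factor $\gamma$ of it. Let $A$ be the event $|W-w|>\eta w/2$. By (6), $\Pr(A)\le16\delta/\eta^2$, and

$$E[W;A]\le w\Pr(A)+\frac{E(W-w)^2}{\eta w/2}\le\frac{24\delta w}{\eta^2}.$$

By (4),

$$\Pr(|W^+-w|\le\eta w/2)=\frac{EW-E[W;A]}{w}\ge1-\frac{25\delta}{\eta^2}.$$

A draw is therefore bad with probability at most $41\delta/\eta^2$. An attempt has at most $3n^2s^2$ draws, so all are good with probability at least $1/2$.

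Suppose they are. Then each $B_l$ is within a factor $\gamma^{2n}$ of $\beta_l$, and so $\gamma^{-10n}\le\sum_bq_l(a,b)\le1$. In step 3 we have $W\le W^+\le c$ and $W/c\ge\gamma^{-4}$. The walk survives with probability at least $\gamma^{-(10n+4)n}\ge e^{-14n^2\eta}=1/e$.

Thus $\sigma\ge1/6$ for central $p$, and hence $\sigma>0$ for all $p$. A CRF is a maxent model on sequences, and the proof of Lemma 1 uses the $d_i$ only through balance and the norm. It therefore applies with $\bar\tau=6n$, and

$$\frac{\bar\tau M}{8K^2}=\frac{60n^2F}{\delta}=O(n^8s^2F).$$

The last claim follows from Lemma 1(b), as in Theorem 1. ◇

## 4 Lower Bounds

One example serves for both lower bounds. In the *sign model*, histories are vectors $h\in\{\pm1\}^F$, outputs are $x=\pm1$, and $f_i(x,h)=\mathbf 1[x=h_i]$. Here $f^\#=F$, every $d_i=1$, and the log-odds of $x=1$ are $\theta\cdot h$.

The *training set for $\theta^*$* contains all histories equally often, with output frequencies $P_{\theta^*}$. It can be taken finite whenever all $e^{\theta_i^*}$ are rational, and its likelihood is maximized at $\theta^*$.

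We begin with Goodman's network, with its anti-indicators and a fixed order of arcs. It picks a branch $x$ uniformly and tries to cross $F$ arcs. The $i$th arc has probability $\lambda_i$ if $x=h_i$ and $\mu_i$ otherwise, so $\theta_i=\log(\lambda_i/\mu_i)$. Let $a_h$ be the larger of the two branches' probabilities of crossing arcs $2,\dots,F$, and let $\alpha=E_h[1/a_h]$.

**Lemma 3** *If $|\theta_1|\le1$ and $\alpha\ge12$, an iteration on this network changes each of $\lambda_1,\mu_1$ by a fraction at most $12/\alpha$ of its value.*

*Proof* An attempt succeeds with probability $\sigma_h\le e\lambda_1a_h$. The arc $\lambda_1$ is tried $1/(2\sigma_h)$ times in expectation, and at most one of these tries belongs to the successful attempt. Failed attempts are independent of the output. So the average posterior number of tries, $c$, satisfies $\lambda_1c\ge\alpha/(2e)-1\ge\alpha/12$. The update is

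$$\lambda_1'-\lambda_1=\frac{1-\lambda_1}{c}\,\frac{\partial L}{\partial\log\lambda_1},$$

and the derivative lies in $[-1,1]$. The same argument applies to $\mu_1$. ◇

Goodman's scaling represents the uniform model by setting every parameter to $1/2$. Start there, and take $\theta^*=(\log2,0,\dots,0)$. The parameters with $i\ge2$ have zero gradient and never move, so $\alpha=2^{F-1}$. It takes $\Omega(2^F)$ iterations for $\theta_1$ to reach $1/2$. The network of Theorem 1 reaches any fixed accuracy on the same data in $O(F)$ iterations.

Another scaling would not help in general. If $|\theta_i|\ge\log2$ for all $i\ge2$, then under any scaling $a_h\le2^{-\min(k,F-1-k)}$, where $k$ is binomial with parameters $F-1$ and $1/2$. Jensen's inequality then gives $\alpha\ge2^{(F-1-\sqrt{F-1})/2}$.

We now consider all possible networks. A *reduction* of the sign model consists of:

- finitely many tied distributions, or *dice*, each with finitely many faces, with joint parameter $u$;
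- a map $\theta(u)$, and a starting point $u^0$ at which all faces have positive probability and $\theta(u^0)=0$;
- for each history $h$ and each iteration, a finite HMM whose states use dice or fixed probabilities. For all positive $u$ it emits one symbol, distributed as $P_{\theta(u)}(\cdot|h)$, and then stops.

This covers Theorem 1, Goodman's network, and his rotation schedule.

**Theorem 3** *For every reduction of the sign model and every $t\le F/12$, there is a finite training set, with maximizer $0<\|\theta^*\|\le1$, such that*

$$L(\theta^*)-L(\theta^t)\ge\|\theta^*\|^2/15.$$

*In particular, a guarantee of the form $C'\|\theta\|^2/t$ requires $C'\ge\lfloor F/12\rfloor/15$.*

*Proof* Give die $j$ natural parameters $u_j$, normalized so that one roll has identity Fisher information at $u^0$. Output probabilities and posterior counts are smooth in $u$, and hence so is $\theta(u)$. Let $A$ be its Jacobian at $u^0$, and let $A_j$ be the block belonging to die $j$. Put $b_{hj}=A_j^{\mathsf T}h$. All norms below are Euclidean.

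Fix an iteration. Let $c_{hj}$ be the expected number of rolls of die $j$ in the network for $h$ at $u^0$, and let $c_j=E_hc_{hj}$. The score of the complete path is a stopped martingale, so its covariance is block diagonal with blocks $c_{hj}I$. Its conditional expectation given $x$ is the score of $x$, which has blocks $xb_{hj}/2$. Conditioning reduces variance, so for all vectors $z_j$,

$$\frac14\Big(\sum_jz_j\cdot b_{hj}\Big)^2\le\sum_jc_{hj}\|z_j\|^2. \tag{11}$$

If $c_{hj}=0$, this forces $b_{hj}=0$, and we omit such terms. Dice that are never rolled do not move. Taking $z_j=b_{hj}/c_{hj}$ gives

$$\sum_j\|b_{hj}\|^2/c_{hj}\le4. \tag{12}$$

The update moves the mean parameters of die $j$ by $\nabla_{u_j}L$ divided by its average posterior count. When $\theta^*=0$, the point $u^0$ is fixed and that count is $c_j$. Near this point, $\nabla_\theta L=(\theta^*-\theta)/4$ to first order. So, to first order, the iteration multiplies $\theta-\theta^*$ by $I-J$, where

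$$J=\frac14\sum_j\frac{A_jA_j^{\mathsf T}}{c_j}.$$

Averaging (11) over $h$ gives $\|Az\|^2/4\le\sum_jc_j\|z_j\|^2$, and hence $0\preceq J\preceq I$.

We claim that $\operatorname{tr}J\le3$. Let $X=\|b_{hj}\|$, with $h$ uniform, and let $H=A_jA_j^{\mathsf T}$. Then $EX^2=\operatorname{tr}H$, and

$$EX^4=(\operatorname{tr}H)^2+2\sum_{i\ne k}H_{ik}^2\le3(EX^2)^2.$$

Hölder's inequality, $(EX^2)^3\le(EX)^2EX^4$, followed by Cauchy-Schwarz, gives

$$\operatorname{tr}H\le3(EX)^2\le3c_j\,E_h\big[\|b_{hj}\|^2/c_{hj}\big].$$

Dividing by $4c_j$, summing over $j$, and using (12) proves the claim.

Let $J_r$ be the matrix for iteration $r$, and let $\Pi_r=(I-J_r)\cdots(I-J_1)$, with $\Pi_0=I$. Then $I-\Pi_t=\sum_{r\le t}J_r\Pi_{r-1}$. Each $\Pi_r$ has operator norm at most 1, so the $F$ singular values of $I-\Pi_t$ sum to at most $3t$. Some unit vector $\nu$ therefore has

$$\|\Pi_t\nu\|\ge1-3t/F\ge3/4.$$

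Let $\theta^*\to0$ through vectors with all $e^{\theta_i^*}$ rational and with direction tending to $\nu$. The Hessian of $L$ at the origin is $-I/4$, so

$$\frac{L(\theta^*)-L(\theta^t)}{\|\theta^*\|^2}\ \longrightarrow\ \frac{\|\Pi_t\nu\|^2}{8}\ge\frac9{128}>\frac1{15}.$$

Any $\theta^*$ far enough along this sequence will do. ◇

## 5 Discussion

The tied networks with non-emitting restarts that we use are Goodman's. The link between the speed of EM and missing information goes back to Dempster, Laird, and Rubin (1977), and Rao, Lin, and Dunson (2016) treat rejected proposals as missing data. Inequality (3) adapts the mirror descent analysis of Kunstner, Kumar, and Schmidt (2021), which builds on Lu, Freund, and Nesterov (2018). Their EM bound is the divergence between complete-data distributions, divided by $t$. That divergence grows with the length of the hidden path, so their bound alone does not make a looping network fast.

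Our networks are also Bernoulli factories, that is, exact samplers driven by coins of unknown bias. Mossel and Peres (2005) studied the finite-state ones. Dughmi, Hartline, Kleinberg, and Niazadeh (2017) speed up sampling from exponential weights with a preliminary estimate, the idea behind our survey step. Stumpf-Fétizon and Gonçalves (2025) and Paes Leme and Niazadeh (2026) replace other exponentially slow restart schemes by polynomial ones. These last three papers bound the number of flips. An HMM must also have few states, and must keep its parameters, throughout training, in the region where it is efficient.

Several of our ingredients are classical. Equation (7) is the shift identity for power series distributions. The vote is rejective sampling (Hájek, 1964) with a sample of size one. Size-biased estimates underlie pseudo-marginal methods (Andrieu and Roberts, 2009). The CRF walk approximates a Doob transform.

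Other known connections do not give a reduction of this kind. Scott and Sun (2013) derive EM algorithms for logistic regression, but with continuous hidden variables and a least squares update. A chain CRF can be renormalized into a locally normalized model (Smith and Johnson, 2007), but the transitions then no longer share one parameter per feature.

Our results concern what forward-backward training can achieve in principle. The networks and constants are large, and we do not propose them in place of direct optimization. Theorem 3 shows that the factor $F$ in (9) is necessary, but does not address the multiplicities $d_i$ or the dependence on $t$ for $t\gg F$. For CRFs we have not optimized the power of $n$, and the size is polynomial only for a fixed label set. Whether it can be polynomial in both $n$ and $s$ while training stays fast remains open.
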